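# Symmetry, parameter mixing, and the cost of removing gauge freedoms from models of sequence-function relationships

Claude

*Autonomous unpublished manuscript*

Linear models of sequence-function relationships are easiest to interpret when relabeling the characters at each position merely permutes the parameters. Posfai, McCandlish, and Kinney showed that many such models must have gauge freedoms. The simplex embeddings that remove these freedoms instead turn parameters into linear combinations of one another. Here we ask how far a better embedding could reduce this mixing. We define the mixing number $\mu$ as the average number of terms in these combinations under a uniformly random relabeling. For alphabets of $\alpha\ge5$ characters, we prove that $\mu\ge(2/\alpha)^K M/N$ whenever the $M$ parameters transform under $N$ irreducible representations, each describing an interaction among at most $K$ positions. The bound holds in every real or complex basis, and it is attained by one-hot, simplex, and hybrid embeddings of $K$ positions. For fixed $\alpha\ge5$ and $K\ge1$, the least mixing number of a gauge-free equivariant model of all interactions up to order $K$ therefore tends to the simplex value $(2-2/\alpha)^K$ as sequence length grows. For interactions within windows of $K$ adjacent positions the limit is only $2-2/\alpha$, exponentially less than the simplex value. The bound fails for $\alpha=3$ and $\alpha=4$, so proteins and DNA behave differently. Our main tool is a sharp uncertainty principle for products of symmetric groups.

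## I. INTRODUCTION

The parameters of a sequence-function model are usually read as the effects of alleles. Two things can obstruct this reading. A model may have gauge freedoms, so that different parameter values give identical predictions [1,2]. Alternatively, its parameters may fail to follow individual alleles when the characters of the alphabet are renamed.

Posfai, McCandlish, and Kinney [1] showed that these obstructions are linked. Renaming characters permutes the parameters of a generalized one-hot model, but such a model has gauge freedoms as soon as it is built from two or more sets of positions. Their embedding distillation procedure removes the gauge freedoms by passing to simplex embeddings. Renaming characters then replaces parameters with linear combinations of parameters.

That analysis does not say how complicated these combinations have to be. The simplex embedding is one of many gauge-free choices [3–6], and it is not always the best. Under the tetrahedral embedding of DNA [4,5], renaming bases only permutes parameters and changes their signs. Reference [1] notes that it is unclear how to extend this embedding to other alphabets. Even without an exact extension, one might hope that features combining many positions and interaction orders could keep the mixing small.

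In this work we prove a lower bound on mixing, for alphabets of at least five characters, that holds under every change of basis. It determines the least mixing of a gauge-free equivariant model, in the limit of long sequences, for every class of functions in Table I of Ref. [1]. For additive, pairwise, and general fixed-order interactions, distillation is asymptotically optimal. For adjacent interactions it is not, and we give an embedding that is.

The closest earlier mathematical results we know of bound the support of a single function. Meshulam's uncertainty principle [7] (see also Refs. [8,9]) applies to all finite groups, but in our argument it would give only the trivial bound on mixing. Valyuzhenich and Vorob'ev [10] found minimum supports for functions on sequence space with prescribed interaction orders. Kabanov *et al.* [11] did so for a space of first-order functions on one symmetric group. We borrow induction on differences of slices from Ref. [10] and the pairing of permutations by a transposition from Ref. [11]. We also borrow the use of matrix scaling in rank arguments from Refs. [12,13].

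## II. BACKGROUND

We first recall the facts we need from Ref. [1], whose notation we largely follow.

### A. Equivariant linear models

Sequences $s$ have length $L$ and are written in an alphabet $\mathcal A=\{c_1,\dots,c_\alpha\}$. A linear model is a function $f(s;\vec\theta)=\vec\theta^{\top}\vec x(s)$, where the embedding $\vec x$ has $M$ real or complex components. The number of gauge freedoms is $\gamma=M-\dim\operatorname{span}\vec x$. We call the model gauge-free if $\gamma=0$.

The group $H=(S_\alpha)^L$ of position-specific character permutations acts on sequences. A model is equivariant if a representation $R$ of $H$ satisfies $\vec x(hs)=R(h)\vec x(s)$ for all $h$ and $s$. Predictions are then preserved by the transformation

$$\vec\theta\mapsto R(h^{-1})^{\top}\vec\theta. \tag{1}$$

For a gauge-free model, $\vec x$ determines $R$. Otherwise we regard $R$ as part of the model.

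### B. One-hot and simplex embeddings

The one-hot embedding $\vec x^{\,\rm ohe}_l$ lists the $\alpha$ indicator functions of the character at position $l$. The simplex embedding $\vec x^{\,\rm sim}_l$ has dimension $\alpha-1$. It sends $c_i$ to the $i$th unit vector for $i<\alpha$, and it sends $c_\alpha$ to $(-1,\dots,-1)^\top$. Up to a change of basis, $\vec x^{\,\rm ohe}_l$ is the direct sum of the constant feature and $\vec x^{\,\rm sim}_l$.

For a set of positions $B$, let $R_B$ be the representation under which $\bigotimes_{l\in B}\vec x^{\,\rm sim}_l$ transforms. It has degree $(\alpha-1)^{|B|}$. The $R_B$ are irreducible and pairwise inequivalent.

### C. Distilled embeddings

The functions that an equivariant model can express are specified by a family $\Delta$ of position sets, which we call its interaction sets. The corresponding distilled embedding is

$$\vec x^{\,\rm dist}=\bigoplus_{B\in\Delta}\ \bigotimes_{l\in B}\vec x^{\,\rm sim}_l,\qquad \dim \vec x^{\,\rm dist}=D=\sum_{B\in\Delta}(\alpha-1)^{|B|}. \tag{2}$$

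The gauge-free embeddings that express the same functions are exactly the embeddings $T\vec x^{\,\rm dist}$ with $T$ invertible (Ref. [1], Secs. III G–I).

## III. RESULTS

We begin by defining the mixing number and evaluating it on examples. We then state the general lower bound and the uncertainty principle behind it. Next we apply the bound to specific models, with and without gauge freedoms. We end with the small alphabets for which it fails. The theorems are proved in the Supplemental Material (SM) below.

### A. The mixing number

Let $\operatorname{nnz}$ count the nonzero entries of a matrix. The mixing number of a representation $R$ of degree $M$ is

$$\mu(R)=\frac1M\,\mathbb E_{h\in H}\operatorname{nnz}R(h), \tag{3}$$

where $h$ is uniformly distributed. By Eq. (1), $\mu$ is the average number of original parameters that enter one transformed parameter.

Since every $R(h)$ is invertible, $\mu\ge1$. Equality holds exactly when each $h$ permutes the parameters up to scalar factors. In particular, $\mu=1$ for the models whose parameters are intrinsic allelic effects in the sense of Ref. [1].

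Unlike $\gamma$, the mixing number depends on the basis. We write $\mu^*(\Delta)$ for its minimum over all gauge-free equivariant models with interaction sets $\Delta$.

### B. One-hot, simplex, and hybrid models

The one-hot embedding has $\mu=1$. For the simplex embedding, column $j$ of the matrix representing a permutation $\pi$ is $\vec x^{\,\rm sim}(\pi c_j)$. This column has $\alpha-1$ nonzero entries with probability $1/\alpha$, and one nonzero entry otherwise. The mixing number is therefore

$$\lambda=2-\frac2\alpha. \tag{4}$$

Mixing numbers multiply under Kronecker products over distinct positions. Under direct sums they are averaged, with weights proportional to dimension.

Now consider a hybrid block on $K$ positions, formed as the Kronecker product of $j$ one-hot embeddings and $K-j$ simplex embeddings. If $N$ denotes the number of its irreducible constituents, then

$$M=\alpha^j(\alpha-1)^{K-j},\qquad N=2^j,\qquad \mu=\lambda^{K-j}. \tag{5}$$

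For every $j$, these quantities satisfy $\mu=(2/\alpha)^KM/N$.

### C. A lower bound in every basis

Our main result is that no embedding improves on this relation. We say that $R$ has *order at most $K$* if

$$R\simeq\bigoplus_{k=1}^N R_{B_k}\quad\text{with every }|B_k|\le K. \tag{6}$$

The sets $B_k$ need not be distinct. This condition is automatic for gauge-free models, and for generalized one-hot models, whose interaction sets have at most $K$ positions.

**Theorem 1.** *Let $\alpha\ge5$. Let $R$ be a real or complex matrix representation of $H$ with order at most $K$, degree $M$, and $N$ irreducible constituents counted with multiplicity. Then*

$$\mu(R)\ \ge\ \Big(\frac2\alpha\Big)^{K}\frac MN. \tag{7}$$

The proof is in SM Sec. 3. By Eq. (5), equality holds for every direct sum of hybrid blocks that share the same $K$ and $j$. This includes the $K$-order one-hot model ($j=K$) and all simplex models of pure order $K$ ($j=0$).

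### D. An uncertainty principle

Each entry of a representation satisfying Eq. (6) is a function on $H$ of the form

$$F(h)=\sum_{k=1}^t\vec y_k^{\top}R_{B_k}(h)\,\vec x_k,\qquad |B_k|\le K, \tag{8}$$

with fixed vectors $\vec x_k$ and $\vec y_k$. We say that such a function has order at most $K$. Its rank $r(F)$ is the smallest possible number of terms $t$. Its density $\delta(F)$ is the fraction of $h\in H$ with $F(h)\neq0$. In SM Sec. 2 we prove the following.

**Theorem 2.** *Let $\alpha\ge5$. Every nonzero function $F$ of order at most $K$ satisfies*

$$\delta(F)\,r(F)\ \ge\ (2/\alpha)^K. \tag{9}$$

Every entry of the representation of a hybrid block attains equality, with rank $2^j$ and density $2^{K-j}\alpha^{-K}$. For functions of pure order $K$, Meshulam's inequality [7] reads $\delta(F)r(F)\ge(\alpha-1)^{-K}$. Theorem 2 improves it by the factor $\lambda^K$.

The rank cannot be omitted from Eq. (9), even for a single irreducible representation. For distinct characters $a,a'$, the function $\mathbf 1[\pi a=a]-\mathbf 1[\pi a'=a']$ on $S_\alpha$ involves only the simplex representation. Yet its density is $\frac2\alpha\cdot\frac{\alpha-2}{\alpha-1}$, which is less than $2/\alpha$.

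Theorem 2 says that an entry of $R$ can be rarely nonzero only if it has high rank. To obtain Theorem 1 we show that the entries cannot all have high rank unless there are many of them. Specifically, the reciprocals of their ranks sum to at least $M^2/N$.

### E. Optimal gauge-free models

A gauge-free model has $M=D$ and $N=|\Delta|$, so the right-hand side of Eq. (7) depends only on the functions to be modeled. SM Sec. 4 derives the following consequences.

**Theorem 3.** *Let $\alpha\ge5$ and $1\le K\le L$.*

*(i) If $\Delta$ is any nonempty family of sets of exactly $K$ positions, then $\mu^*(\Delta)=\lambda^K$.*

*(ii) If $\Delta$ consists of all sets of at most $K$ positions, and $L\ge 2K$, then*

$$\Big(1-\frac{K}{L-K+1}\Big)\lambda^K\ \le\ \mu^*(\Delta)\ \le\ \lambda^K. \tag{10}$$

*(iii) If $\Delta$ consists of all subsets of windows of $K$ consecutive positions, then*

$$\frac{2+(L-K)\lambda}{2+(L-K)}\ \le\ \mu^*(\Delta)\ \le\ \lambda. \tag{11}$$

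The upper bounds in (i) and (ii) come from the distilled embedding. There is little room to improve on it even at moderate lengths. For proteins with $L=100$, Eq. (7) places $\mu^*$ between $3.54$ and $3.61$ for pairwise models, and between $6.66$ and $6.86$ for third-order models.

The upper bound in (iii) needs a different embedding. As in the usual parameterization of a Markov chain, we encode each character conditionally on the $K-1$ characters before it:

$$\vec x^{\,\rm adj}=\Big\{\bigotimes_{l=1}^K\vec x_l^{\,\rm ohe}\Big\}\oplus\bigoplus_{l=K+1}^{L}\Big\{\vec x^{\,\rm ohe}_{l-K+1}\otimes\cdots\otimes\vec x^{\,\rm ohe}_{l-1}\otimes\vec x^{\,\rm sim}_l\Big\}. \tag{12}$$

For long proteins and $K=5$, this lowers the mixing number from about $22.5$ to $1.9$. Table I covers all the function classes tabulated in Ref. [1].

**TABLE I.** Mixing numbers of gauge-free equivariant models for $\alpha\ge5$, where $\nu=[1+\lambda(\alpha-1)]/\alpha>1$. The first and last rows are exact. The others are limits as $L\to\infty$ with $K\ge1$ and $\alpha$ fixed. For proteins, $\lambda=1.9$ and $\nu=1.855$.

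| Function class | Distilled embedding | Optimum $\mu^*$ |
|---|---|---|
| Constant | $1$ | $1$ |
| Additive | $\lambda$ | $\lambda$ |
| Pairwise | $\lambda^2$ | $\lambda^2$ |
| $K$-order (hierarchical or not) | $\lambda^K$ | $\lambda^K$ |
| Nearest-neighbor | $\lambda\nu$ | $\lambda$ |
| $K$-adjacent (hierarchical or not) | $\lambda\nu^{K-1}$ | $\lambda$ |
| All-order, all-adjacent | $\nu^L$ | $1$ |

### F. Models with gauge freedoms

Theorem 1 also limits what can be gained by tolerating a few gauge freedoms. Let $\alpha\ge5$. Suppose that $\Delta$ consists of all sets of at most $K$ positions and that $R$ has order at most $K$. Each constituent beyond those in Eq. (2) contributes at least one gauge freedom, so $N\le|\Delta|+\gamma$. Since $M\ge\binom LK(\alpha-1)^K$, Eq. (7) gives

$$\gamma\ \ge\ \frac{\lambda^K}{\mu}\binom LK-\sum_{k=0}^K\binom Lk. \tag{13}$$

For fixed $K$, lowering $\mu$ to $(1-\epsilon)\lambda^K$ therefore requires at least $[\epsilon-O(1/L)]\binom LK$ gauge freedoms. This grows with $L$ at the same rate as the number of independent parameters.

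### G. Small alphabets

For $\alpha=2$, every $R_B$ has degree one, so $\mu^*(\Delta)=1$ for every $\Delta$.

For $\alpha=4$, the tetrahedral embedding transforms by signed permutation matrices (SM Sec. 2.4 of Ref. [1]). Using it in Eq. (2) again gives $\mu^*(\Delta)=1$. Equation (7) would require $\mu\ge(3/2)^K$ at pure order $K$, so it fails.

For $\alpha=3$, identify $\mathcal A$ with $\mathbb Z_3$, so that every character permutation is an affine map. The complex features $e^{2\pi i\,\sigma\cdot s/3}$, where the support of $\sigma\in\mathbb Z_3^L$ lies in $\Delta$, are then permuted up to scalars. They give $\mu=1$.

A real embedding is obtained by replacing the two features indexed by $\pm\sigma\ne0$ with $\vec x^{\,\rm sim}(\sigma\cdot s)$. Each $h$ permutes these pairs and acts within them by $2\times2$ simplex matrices, which have at most three nonzero entries. Thus $\mu\le3/2$ at every order, and Eq. (7) fails for $\alpha=3$ over the reals as well.

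## IV. DISCUSSION

Reference [1] identified a conflict between having uniquely determined parameters and having parameters that follow alleles. We have measured the size of this conflict. For alphabets of at least five characters and $L\ge2K$, any gauge-free equivariant model of all interactions up to order $K$ has a mixing number exponential in $K$. For fixed $K$ and long sequences, no basis is asymptotically better than the one that distillation produces. The simple transformation behavior of the tetrahedral embedding thus has no counterpart for proteins, even approximately.

The cost also depends on how the interactions are arranged. When there are as many lower-order interaction sets as there are in adjacent models, they can be absorbed into one-hot factors without creating gauge freedoms. Equation (12) does this and keeps the mixing number below two at every order. When all $K$-position interactions are present, there are too few lower-order sets for this to help much. Theorem 1 shows that no other device does better.

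Several questions remain. We have not closed the gaps in Eqs. (10) and (11) at finite $L$, and we do not claim that the constant in Eq. (13) is optimal. The mixing number is an average that counts all nonzero entries equally, and measures that discount small entries would need different arguments. Finally, for models with gauge freedoms, Eq. (6) restricts all constituents of $R$, including any on which the embedding vanishes. Models that violate this condition are outside the scope of our bounds.

---

# Supplemental Material

## 1 Preliminaries

### 1.1 Notation

We work over $\mathbb C$, which covers real models as a special case. Throughout, $\alpha\ge5$.

- $\beta$ denotes $2/\alpha$.
- $e_c\in\mathbb C^{\mathcal A}$ denotes the unit vector of character $c$, and $\bar e_c=e_c-\frac1\alpha\sum_{c'}e_{c'}$.
- $U\subset\mathbb C^{\mathcal A}$ denotes the zero-sum subspace, and $U_B=\bigotimes_{l\in B}U$, with $U_\emptyset=\mathbb C$.
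- $a\leftrightarrow a'$ denotes a transposition.
- $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

We realize $R_B$ on $U_B$ by letting $h$ permute the coordinates, which are indexed by $\mathcal A^B$. Every linear functional on $U_B$ has the form $\vec x\mapsto\vec y^{\top}\vec x$ with $\vec y\in U_B$.

### 1.2 Coefficient matrices

Given $F$ as in Eq. (8), put $A_B=\sum_{k:B_k=B}\vec y_k\vec x_k^{\top}$. The rows and columns of $A_B$ are indexed by $\mathcal A^B$, and

$$F(h)=\sum_B\ \sum_{c\in\mathcal A^B}A_B(hc,c). \tag{S1}$$

The matrices that can occur as $A_B$ are those whose entries sum to zero over each one of their $2|B|$ character indices.

Matrix entries of inequivalent irreducible representations are linearly independent, by the Schur orthogonality relations [14]. Hence $F$ determines the $A_B$, which we call its coefficient matrices. It follows that

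$$r(F)=\sum_B\operatorname{rank}A_B. \tag{S2}$$

The function $h\mapsto F(h^{-1})$ has coefficient matrices $A_B^\top$. It has the same order, rank, and density as $F$.

## 2 The uncertainty principle

### 2.1 An averaging inequality on the symmetric group

The following claim is the only step that needs $\alpha\ge5$ rather than $\alpha\ge4$.

**Claim 2.1.** *Let $\mathcal C,\mathcal D\subset\mathcal A$ be nonempty sets of size at most $\alpha/2$, not both singletons. Form a graph on $S_\alpha$ by joining $\pi$ to $\pi\circ(a\leftrightarrow a')$ whenever exactly one of $a,a'$ lies in $\mathcal C$ and exactly one of $\pi a,\pi a'$ lies in $\mathcal D$. If $p:S_\alpha\to[0,\infty)$ satisfies $p(\pi)+p(\pi')\ge1$ on every edge, then $\mathbb E_\pi\, p(\pi)\ge2/\alpha$.*

*Proof.* Let $m\le k$ be the sizes of the two sets, so that $2\le k\le\alpha/2$. Define the level of $\pi$ to be $j=|\pi(\mathcal C)\cap\mathcal D|\in\{0,\dots,m\}$. A vertex at level $j$ has $(k-j)(m-j)$ neighbors at level $j+1$, has $j(\alpha-k-m+j)$ neighbors at level $j-1$, and has no others.

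The degree is thus a convex function of $j$. It equals $km$ at $j=0$ and $m(\alpha-k)$ at $j=m$, so its maximum is $m(\alpha-k)$. Counting the pairs $\{a,a'\}$ separated by $\mathcal C$, and the probability that $\mathcal D$ separates their images, gives the mean degree

$$\frac{2k(\alpha-k)\,m(\alpha-m)}{\alpha(\alpha-1)}.$$

Summing the hypothesis over all edges shows that $\mathbb E\,p$ is at least the mean degree divided by twice the maximum degree:

$$\mathbb E\,p\ \ge\ \frac{k(\alpha-m)}{\alpha(\alpha-1)}. \tag{S3}$$

This suffices whenever $k(\alpha-m)\ge2(\alpha-1)$. That inequality holds if $m=1$, if $k\ge4$, or if $k=3$ and $\alpha\ge3m-2$. The remaining cases are $k=m=2$, and $k=m=3$ with $\alpha=6$.

For these, let $w_j$ be the fraction of permutations at level $j$, and let $p_j$ be the mean of $p$ on that level. The graph between consecutive levels is nonempty and biregular. Averaging over its edges gives $p_j+p_{j+1}\ge1$ for $0\le j<m$.

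If $k=m=3$ and $\alpha=6$, then $w_1=w_2=9/20$, so $\mathbb E\,p\ge9/20>2/6$.

If $k=m=2$, then both $p_0$ and $p_2$ are at least $\max(0,1-p_1)$. Hence $\mathbb E\,p\ge\min(w_1,1-w_1)$, where

$$w_1=\frac{4(\alpha-2)}{\alpha(\alpha-1)}.$$

We have $w_1\ge2/\alpha$ for $\alpha\ge3$, and $w_1\le1-2/\alpha$ for $\alpha\ge5$. □

### 2.2 Sparse polynomials in two-valued variables

The next claim uses a standard induction for sparse polynomials.

**Claim 2.2.** *Let $z_1,\dots,z_n$ be independent random variables. Suppose that each takes exactly two values, both nonzero and both with probability at least $1/\alpha$. A nonzero multilinear polynomial $P$ of degree at most $K$, with at most $t$ monomials, is nonzero at $(z_1,\dots,z_n)$ with probability at least $\beta^K/t$.*

*Proof.* We use induction on $n$. For $n=0$ the probability is one. For $n\ge1$, write $P=P_0+z_nP_1$. Substituting either value of $z_n$ gives a polynomial of degree at most $K$ with at most $t$ monomials. If both resulting polynomials are nonzero, we apply the induction hypothesis to each and average.

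Otherwise $P=(z_n-v)P_1$, where $v$ is one of the two values. Then $P_1$ is nonzero and has degree at most $K-1$. Because $v\ne0$, it has at most $t/2$ monomials. The probability that $P\neq0$ is therefore at least $\frac1\alpha\cdot\beta^{K-1}\cdot\frac2t=\beta^K/t$. □

### 2.3 Density and rank (Theorem 2 of Main Text)

**Claim 2.3.** *If $F\neq0$ has order at most $K$ and rank $t$, then $\delta(F)\ge\beta^K/t$.*

*Proof.* We use induction on $K$, for all $L\ge0$ at once. If $K=0$, then $F$ is a nonzero constant and $\delta(F)=t=1$.

Let $K\ge1$. Call a position $l$ active if $A_B\ne0$ for some $B\ni l$. For an active position $l$, write $h=(\pi,h')$, where $\pi$ acts at $l$ and $h'$ acts at the other positions. Let $p(\pi)$ be the density of the slice $F(\pi,\cdot)$, so that $\delta(F)=\mathbb E_\pi\, p(\pi)$.

For $B\ni l$, let $A_B^{ba}$ be the submatrix of $A_B$ whose rows have character $b$ at $l$ and whose columns have character $a$ at $l$. This is a valid coefficient matrix for the set $B\setminus\{l\}$. Let $F^{ba}(h')$ be the function with these coefficient matrices. By Eq. (S1),

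$$F(\pi,h')=F_0(h')+\sum_{a\in\mathcal A}F^{\pi a,\,a}(h'), \tag{S4}$$

where $F_0$ collects the terms with $l\notin B$.

Put $A^{ba}=\bigoplus_{B\ni l}A_B^{ba}$, and let $A$ be the block matrix $(A^{ba})_{b,a\in\mathcal A}$. Reordering its rows and columns turns $A$ into $\bigoplus_{B\ni l}A_B$, so $1\le\operatorname{rank}A\le t$. The block rows of $A$ sum to zero, and so do its block columns.

Let $X_{aa'}=(e_a-e_{a'})\otimes I$. Then $AX_{aa'}$ is a difference of two block columns, and $X_{bb'}^\top A$ is a difference of two block rows.

Suppose that $\pi'=\pi\circ(a\leftrightarrow a')$, $b=\pi a$, and $b'=\pi a'$. By Eq. (S4),

$$F(\pi,\cdot)-F(\pi',\cdot)=F^{ba}-F^{ba'}-F^{b'a}+F^{b'a'}.$$

This function has order at most $K-1$. Its rank is that of the matrix $X_{bb'}^\top AX_{aa'}$, and its density is at most $p(\pi)+p(\pi')$. The induction hypothesis therefore gives

$$p(\pi)+p(\pi')\ \ge\ \frac{\beta^{K-1}}{\operatorname{rank}(X_{bb'}^\top AX_{aa'})}\qquad\text{whenever }X_{bb'}^\top AX_{aa'}\ne0. \tag{S5}$$

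Finally, partition $\mathcal A$ in two ways: by equality of the block columns of $A$, and by equality of its block rows. Each partition has at least two classes, because $A\neq0$ and its block rows and block columns sum to zero. Call a partition *special* if it consists of a single character and its complement. We distinguish three cases.

**Case 1: At some active position there are $a,a',b,b'$ with $AX_{aa'}\ne0$ and $X_{bb'}^\top A\ne0$, but $X_{bb'}^\top AX_{aa'}=0$.**

The image of $AX_{aa'}$ lies in $\operatorname{im}A\cap\ker X_{bb'}^\top$. This space has dimension $\operatorname{rank}A-\operatorname{rank}(X_{bb'}^\top A)$. Therefore

$$\operatorname{rank}(AX_{aa'})+\operatorname{rank}(X_{bb'}^\top A)\le t.$$

Replacing $F(h)$ by $F(h^{-1})$ transposes $A$, so we may assume that $1\le\operatorname{rank}(AX_{aa'})\le t/2$.

The $\alpha$ blocks of $AX_{aa'}$ sum to zero and are not all zero, so they are not all equal. At least $2(\alpha-1)$ of the $\alpha(\alpha-1)$ ordered pairs of distinct characters thus index unequal blocks. Hence $X_{\pi a,\pi a'}^\top AX_{aa'}$ is nonzero for at least a fraction $\beta$ of all $\pi$, and its rank is always at most $t/2$. Equation (S5) gives

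$$2\,\delta(F)=\mathbb E_\pi\big[p(\pi)+p(\pi\circ(a\leftrightarrow a'))\big]\ \ge\ \beta\cdot\frac{\beta^{K-1}}{t/2},$$

which is the required bound.

**Case 2: Case 1 does not hold, and at some active position one of the two partitions is not special.**

A partition that is not special and has at least two classes has no class larger than $\alpha-2$. Some union of its classes therefore has size between $2$ and $\alpha-2$: take a class of size at least two if there is one, and two singletons otherwise. Passing to complements if necessary, we obtain sets $\mathcal C$ and $\mathcal D$ as in Claim 2.1, where $\mathcal C$ is a union of column classes and $\mathcal D$ is a union of row classes.

On every edge of the graph in Claim 2.1, we have $AX_{aa'}\ne0$ and $X_{\pi a,\pi a'}^\top A\ne0$. Since Case 1 does not hold, $X_{\pi a,\pi a'}^\top AX_{aa'}\ne0$ as well. This matrix has rank at most $t$, so Eq. (S5) gives $p(\pi)+p(\pi')\ge\beta^{K-1}/t$ on every edge. Applying Claim 2.1 to $t\beta^{1-K}p$ yields $\delta(F)\ge\beta^K/t$.

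**Case 3: At every active position both partitions are special.**

Let $a_l$ and $b_l$ be the exceptional column and row characters at position $l$. The block columns other than $a_l$ are equal, and all block columns sum to zero. So, for $B\ni l$, the matrix $A_B$ depends on its column character at $l$ only through the factor $\bar e_{a_l}$. In the same way, it depends on its row character at $l$ only through $\bar e_{b_l}$.

This holds at every active position, so each nonzero $A_B$ is a scalar multiple of $\bigotimes_{l\in B}\bar e_{b_l}\bar e_{a_l}^\top$. These matrices have rank one, and hence exactly $t$ of the $A_B$ are nonzero. By Eq. (S1), $F$ is a multilinear polynomial of degree at most $K$, with $t$ monomials, in the independent variables

$$z_l=\sum_{c\in\mathcal A}\bar e_{b_l}(h_lc)\,\bar e_{a_l}(c)=\mathbf 1[h_la_l=b_l]-\frac1\alpha .$$

Claim 2.2 now gives $\delta(F)\ge\beta^K/t$. The three cases are exhaustive. □

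## 3 The lower bound on mixing

### 3.1 Ranks of the blocks of a matrix

We use the fact that $0\le q'\le q$ entrywise implies $\|q'\|\le\|q\|$.

**Claim 3.1.** *Let $W$ be a matrix partitioned into blocks $W^{ij}$, and let $u_i,v_j>0$. Put $q_{ij}=u_iv_j$ if $W^{ij}\ne0$, and $q_{ij}=0$ otherwise. Then*

$$\sum_{i,j}u_i^2v_j^2\operatorname{rank}W^{ij}\ \le\ \|q\|^2\operatorname{rank}W. \tag{S6}$$

*Proof.* We use induction on $\operatorname{rank}W$. The case $W=0$ is trivial. Write $i\sim j$ when $W^{ij}\neq0$, and let $\mathcal I$ index the nonzero block rows. Let $\vec u$ have entries $u_i$ on $\mathcal I$ and zero elsewhere. For $i\in\mathcal I$, define

$$\omega_i=\sum_{j:\,i\sim j}\ \sum_{i':\,i'\sim j}u_{i'}^2v_j^2 .$$

Then

$$\sum_{i\in\mathcal I}u_i^2\omega_i=\sum_jv_j^2\Big(\sum_{i:\,i\sim j}u_i^2\Big)^2=\|q^\top\vec u\|^2\le\|q\|^2\sum_{i\in\mathcal I}u_i^2 .$$

We can therefore fix $i\in\mathcal I$ with $\omega_i\le\|q\|^2$.

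Choose a nonzero row $\phi$ of $W$ inside block row $i$, and let $\phi_j$ be its part in block column $j$. Let $\Pi_j$ be a projection onto $\ker\phi_j$. It has corank at most one, and it is the identity unless $i\sim j$. Define $\widetilde W=W\bigoplus_j\Pi_j$.

The column space of $\widetilde W$ is contained in that of $W$. The containment is strict because the chosen row is zero in $\widetilde W$. Hence $\operatorname{rank}\widetilde W\le\operatorname{rank}W-1$. Zero blocks remain zero, so the matrix $\tilde q$ associated with $\widetilde W$ satisfies $\|\tilde q\|\le\|q\|$.

The rank of block $(i',j)$ falls by at most one, and it can fall only if $i\sim j$ and $i'\sim j$. The left-hand side of Eq. (S6) thus falls by at most $\omega_i$. By the induction hypothesis, its original value is at most

$$\omega_i+\|q\|^2(\operatorname{rank}W-1)\le\|q\|^2\operatorname{rank}W. \qquad\square$$

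### 3.2 Summing over matrix entries (Theorem 1 of Main Text)

We use the following theorem of Sinkhorn and Knopp [15]: if a nonnegative square matrix has a positive main diagonal, then alternately normalizing its rows and columns produces a sequence of matrices that converges to a doubly stochastic matrix.

**Claim 3.2.** *Let $R$ have degree $M$ and satisfy Eq. (6). Let $\mathcal E$ be the set of pairs $(i,j)$ for which the function $R_{ij}:H\to\mathbb C$ is not identically zero. Then*

$$\sum_{(i,j)\in\mathcal E}\frac1{r(R_{ij})}\ \ge\ \frac{M^2}N. \tag{S7}$$

*Consequently, $\mu(R)\ge\beta^KM/N$.*

*Proof.* Write $R(h)=T^{-1}\big[\bigoplus_kR_{B_k}(h)\big]T$. Splitting column $j$ of $T$ and row $i$ of $T^{-1}$ among the summands gives vectors $\vec x_{jk},\vec y_{ik}\in U_{B_k}$ such that

$$R_{ij}(h)=\sum_{k=1}^N\vec y_{ik}^{\top}R_{B_k}(h)\,\vec x_{jk}.$$

The coefficient matrix of $R_{ij}$ at $B$ is thus $W_B^{ij}=\sum_{k:B_k=B}\vec y_{ik}\vec x_{jk}^{\top}$. Let $Q_B$ be the number of $k$ with $B_k=B$. The block matrix $W_B=(W_B^{ij})_{i,j}$ is a sum of $Q_B$ outer products, so its rank is at most $Q_B$.

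The identity of $H$ is represented by the identity matrix, so $\mathcal E$ contains the diagonal. Fix $0<\epsilon<1$ and apply the Sinkhorn–Knopp theorem to the indicator matrix of $\mathcal E$. We obtain $u_i,v_j>0$ for which

$$q_{ij}=u_iv_j\,\mathbf 1[(i,j)\in\mathcal E]$$

has all row and column sums in $[1-\epsilon,1+\epsilon]$. It follows that $\sum_{i,j}q_{ij}\ge(1-\epsilon)M$. It also follows that $\|q\|\le1+\epsilon$, because $\|q\|^2$ is at most the largest row sum times the largest column sum.

Every nonzero block of $W_B$ has its index in $\mathcal E$. Applying Claim 3.1 to each $W_B$, summing over $B$, and using Eq. (S2), we find

$$\sum_{(i,j)\in\mathcal E}q_{ij}^2\,r(R_{ij})\ \le\ (1+\epsilon)^2\sum_BQ_B=(1+\epsilon)^2N.$$

The Cauchy–Schwarz inequality then gives

$$(1-\epsilon)^2M^2\ \le\ \Big(\sum_{(i,j)\in\mathcal E}q_{ij}\Big)^2\ \le\ (1+\epsilon)^2N\sum_{(i,j)\in\mathcal E}\frac1{r(R_{ij})}.$$

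Letting $\epsilon\to0$ proves Eq. (S7). Finally, by Claim 2.3,

$$M\mu(R)=\sum_{(i,j)\in\mathcal E}\delta(R_{ij})\ \ge\ \beta^K\sum_{(i,j)\in\mathcal E}\frac1{r(R_{ij})}\ \ge\ \beta^K\frac{M^2}N. \qquad\square$$

## 4 Results for specific models (Theorem 3 and Table I of Main Text)

Suppose that every set in $\Delta$ has at most $K$ positions. Theorem 1 and Sec. III B give

$$\beta^K\frac D{|\Delta|}\ \le\ \mu^*(\Delta)\ \le\ \mu^{\rm dist}=\frac1D\sum_{B\in\Delta}(\alpha-1)^{|B|}\lambda^{|B|}\ \le\ \lambda^K, \tag{S8}$$

where $\mu^{\rm dist}$ is the mixing number of the distilled embedding. Note that $\beta(\alpha-1)=\lambda$.

### 4.1 Models of pure order $K$

Here $D=|\Delta|(\alpha-1)^K$, so the two ends of Eq. (S8) agree. This proves Theorem 3(i). Taking $K=0$ gives the first row of Table I.

### 4.2 $K$-order models

Let $L\ge2K$ and put $\rho=K/(L-K+1)$, so that $\rho<1$. For $1\le k\le K$ we have $\binom L{k-1}\le\rho\binom Lk$. Hence

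$$|\Delta|\le\frac1{1-\rho}\binom LK,\qquad D\ge\binom LK(\alpha-1)^K.$$

Substitution in Eq. (S8) proves Theorem 3(ii). It also shows that both $\mu^*$ and $\mu^{\rm dist}$ tend to $\lambda^K$ as $L\to\infty$. Additive and pairwise models are the cases $K=1$ and $K=2$.

### 4.3 $K$-adjacent models

Decompose each one-hot factor in Eq. (12) into its constant and simplex parts. The first block yields the simplex embedding of every $B\subseteq\{1,\dots,K\}$. The block indexed by $l>K$ yields that of every $B$ with $l\in B\subseteq\{l-K+1,\dots,l\}$.

Sorting the sets in $\Delta$ by their largest element shows that each occurs exactly once. Thus $\vec x^{\,\rm adj}$ differs from $\vec x^{\,\rm dist}$ by a change of basis and is gauge-free. Its blocks have mixing number $1$ or $\lambda$, so $\mu^*\le\lambda$.

The same decomposition gives

$$D=\alpha^{K-1}\big[\alpha+(L-K)(\alpha-1)\big],\qquad|\Delta|=2^{K-1}\big[2+(L-K)\big].$$

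Substitution in Eq. (S8) gives the lower bound in Eq. (11), which proves Theorem 3(iii).

For the distilled embedding, the sets with largest element $l>K$ contribute $(\alpha-1)\alpha^{K-1}$ to $D$. They contribute $\lambda(\alpha-1)(\alpha\nu)^{K-1}$ to the sum in Eq. (S8). Hence $\mu^{\rm dist}\to\lambda\nu^{K-1}$ as $L\to\infty$. Nearest-neighbor models are the case $K=2$.

### 4.4 All-order and all-adjacent models

In both cases $\Delta$ contains every set of positions. Equation (S8) gives $\mu^{\rm dist}=[1+\lambda(\alpha-1)]^L/\alpha^L=\nu^L$. The embedding $\bigotimes_{l=1}^L\vec x_l^{\,\rm ohe}$ is gauge-free and transforms by permutation matrices, so $\mu^*=1$.
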